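# One Lemma for the Soundness and Completeness of Adaptive Symbolic Interval Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the VERINET algorithm of Henriksen and Lomuscio is sound for ReLU, Sigmoid and Tanh networks and complete for ReLU networks. Both results follow from one lemma, which pairs each run of the network with a run of its relaxation so that the two coincide as soon as either respects the splits. The argument holds for every splitting order and also shows that a counter-example is returned for every unsafe ReLU network. The validity of the Sigmoid and Tanh relaxations is reduced to a single convexity argument.

## 1 INTRODUCTION

A neural network verifier is sound if it certifies only safe networks, and complete if it certifies every safe network given enough time. Henriksen and Lomuscio [6] combined error-based symbolic interval propagation (ESIP), linear programming (LP), local search and adaptive node splitting into the VERINET algorithm. Their main result [6, Theorems 1 and 2] is that the algorithm is sound for all the activation functions it supports and complete for ReLU networks.

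The proofs in [6] are sketches. Filling them in requires showing that:

1. the linear relaxations are valid;
2. the propagated bounds and the output test are correct, both before and after splitting;
3. the bounds are exact on the inputs belonging to a fully split branch;
4. every solution of the LP of such a branch is one of those inputs.

The last point is needed because the LP sees only the propagated equations, and after a split these can be wrong on inputs outside the branch.

We replace points 2–4 by one induction. The idea is to compare two runs of a network, the true one and a relaxed one, rather than to maintain bounds on the true run. The relaxed run satisfies the ESIP bounds by definition, and the comparison is symmetric in the two runs. One direction gives soundness and the other gives completeness. We prove point 1 directly and assume no result from the verification literature.

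Section 2 fixes the notation and Section 3 treats the relaxations. Section 4 states the algorithm and proves the two theorems. Section 5 explains where the printed description in [6] needs to be corrected or made precise, and compares the proofs.

**Related work.** ESIP originates in the implementation of Neurify [10]. VERINET is also the subject of the thesis [5], and its successor [7] encodes the splits differently. Representing each relaxation error by a bounded variable is the basic device of affine arithmetic [3] and of zonotope analysis [8]. The resulting enclosure is proved layer by layer, without node splits, in [9, Proposition 1], and inductive soundness proofs for bound propagation are formalised in [4]. The soundness direction of our Lemma 3 is this classical argument. Our contribution is the symmetric statement, which accommodates splits and yields completeness from the same induction.

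Obtaining completeness by exhausting the ReLU phases is standard [2]. For other bounding procedures, Xu et al. [12, Theorems 3.1 and 3.2] show that splitting alone is insufficient, and that it suffices once an LP detects the infeasible leaves. Wang et al. [11] handle the splits through Lagrangian duality.

Chord and tangent relaxations of S-shaped functions appear in [13], and a general four-point test for validity is given in [14]. Treating the convex and concave parts separately is also standard. The reduction of area minimisation to a value at the centre of the domain, which we use in Lemma 2, is known; see [1].

## 2 PRELIMINARIES

We number the hidden nodes of a feed-forward network $1,\dots,N$, layer by layer, and place the output nodes after them. Each class is identified with its output node. The indices $h$ and $j$ range over hidden nodes. The *run* of the network on an input $x\in\mathbb R^n$ is the vector $z=z(x)$ given by

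$$z_k=a_k(x)+\sum_{h<k}w_{kh}\,\sigma_h(z_h). \tag{1}$$

Here $\sigma_h$ is the activation function of node $h$, and the affine function $a_k$ collects the bias and the input weights of node $k$. This covers fully-connected and convolutional layers, and batch normalisation at inference. As in the theorems of [6], arithmetic is exact.

**Definition 1** (Local robustness)**.** *Let $B\subset\mathbb R^n$ be a non-empty compact box and let $c$ be a class. A counter-example is an $x\in B$ with $z_t(x)\ge z_c(x)$ for some class $t\ne c$. The network is safe if it has no counter-example.*

**Definition 2** (Relaxation)**.** *A relaxation of $\sigma$ on a compact interval $I$ is a pair of affine functions with $r\le\sigma\le\bar r$ on $I$. Its error is $\epsilon=\max_I(\bar r-r)$. If $I$ is empty, we take $r=\bar r=0$ and $\epsilon=0$.*

In particular,

$$0\le\sigma(z)-r(z)\le\epsilon\qquad\text{for all }z\in I. \tag{2}$$

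A *branch* $S$ is a finite set of *splits*, each of the form $z_h\le p$ or $z_h\ge p$. We write $S_h$ for the closed interval that they allow at node $h$, so $S_h=\mathbb R$ if $h$ has not been split. A vector $v$ *respects* $S$ if $v_h\in S_h$ for every $h$.

Given a branch, **error-based symbolic interval propagation** visits the nodes in order. At node $k$ it computes an affine function $q_k$ and an error vector $E_k\in\mathbb R^N$:

$$q_k(x)=a_k(x)+\sum_{h<k}w_{kh}\,r_h(q_h(x)),\qquad E_k=\sum_{h<k}w_{kh}\,(\alpha_hE_h+\epsilon_he_h), \tag{3}$$

where $e_h$ is the $h$-th unit vector. It then forms the symbolic bounds

$$L_k(x)=q_k(x)+\sum_j\min(E_{kj},0),\qquad U_k(x)=q_k(x)+\sum_j\max(E_{kj},0).$$

Finally, if $k$ is hidden, it relaxes $\sigma_k$ on the interval

$$I_k=S_k\cap\big[\min\nolimits_BL_k,\ \max\nolimits_BU_k\big].$$

This supplies the lower line $r_k$, its slope $\alpha_k$ and the error $\epsilon_k$, which are used at later nodes.

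For $\theta\in[0,1]^N$, define the *relaxed run* $\hat z=\hat z(x,\theta)$ by $\hat z_k=q_k(x)+E_k\cdot\theta$. Since $r_h(\hat z_h)=r_h(q_h(x))+\alpha_hE_h\cdot\theta$, Equation (3) gives

$$\hat z_k=a_k(x)+\sum_{h<k}w_{kh}\,\big(r_h(\hat z_h)+\epsilon_h\theta_h\big). \tag{4}$$

Thus $\hat z_k$ depends only on $x$ and on the $\theta_h$ with $h<k$. The definition of $L_k$ and $U_k$ gives

$$L_k(x)\le\hat z_k(x,\theta)\le U_k(x). \tag{5}$$

## 3 LINEAR RELAXATIONS

Here we check that the lines used in [6] on an interval $[l,u]$ satisfy Definition 2.

For ReLU, both lines are $0$ if $u\le0$. Otherwise, both are the identity if $l\ge0$. In these two cases the error vanishes. If $l<0<u$, the lines are $r(z)=\lambda z$ and $\bar r(z)=\lambda(z-l)$ with $\lambda=u/(u-l)$. The first is valid because $0\le\lambda\le1$, and the second because it is a chord of a convex function.

The next definition includes Sigmoid, Tanh and every other function admitted by [6, Definition 3].

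**Definition 3.** *A continuously differentiable $\sigma:\mathbb R\to\mathbb R$ is S-shaped if $\sigma'$ is even and strictly decreasing on $[0,\infty)$.*

Such a function is strictly convex on $(-\infty,0]$ and strictly concave on $[0,\infty)$. Lower lines are obtained by reflecting upper lines for the S-shaped function $-\sigma(-z)$ on $[-u,-l]$. If $l=u$, any line through $(l,\sigma(l))$ will do. We therefore consider only upper lines with $l<u$.

Let $T_s$ be the tangent to $\sigma$ at $s$, let $C_s$ be the line through $(l,\sigma(l))$ and $(s,\sigma(s))$, and let $\mu=(l+u)/2$. The upper line of [6] is chosen as follows.

1. If the slope of $C_u$ is at most $\sigma'(u)$, then $\bar r=C_u$.
2. Otherwise, if $T_\mu(l)\ge\sigma(l)$, then $\bar r=T_\mu$.
3. Otherwise $\bar r=T_{s_d}$ for a fixed $d\ge0$. Here $s_0=u$, and $s_i$ is the non-negative point at which $\sigma'$ equals the slope of $C_{s_{i-1}}$.

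**Lemma 1.** *If $\sigma$ is S-shaped, then $\bar r$ is well defined and $\bar r\ge\sigma$ on $[l,u]$.*

*Proof.* If $u\le0$, convexity puts us in case 1 and makes the chord valid. Let $u>0$. It suffices to show that

$$\bar r(l)\ge\sigma(l)\qquad\text{and}\qquad\bar r\ge T_s\text{ on }[l,u]\text{ for some }s\ge0.$$

Indeed, concavity then gives $\bar r\ge\sigma$ at the non-negative points of $[l,u]$. If $l<0$, the function $\sigma-\bar r$ is convex on $[l,0]$ and non-positive at both ends, hence throughout.

In case 1, take $s=u$. The lines $C_u$ and $T_u$ agree at $u$ and the slope of $C_u$ is no larger, so $C_u\ge T_u$ to the left of $u$.

In case 2, take $s=\mu$. We have $\mu>0$, since otherwise strict convexity would give $T_\mu(l)<\sigma(l)$.

In case 3 we have $l<0$, since otherwise concavity would give $T_\mu(l)\ge\sigma(l)$. Each $s_i$ exists: apply the mean value theorem on $[l,s_{i-1}]$ and take the absolute value of the resulting point. Take $s=s_d$. If $d=0$, the failure of the first test gives $T_u(l)>\sigma(l)$. If $d\ge1$, the lines $T_{s_d}$ and $C_{s_{d-1}}$ are parallel. By concavity the first is at least as high as the second at $s_{d-1}$, hence also at $l$. □

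This is all that Section 4 needs. The optimality results of [6, Lemmas 2–5] also have a short common proof.

**Lemma 2.** *Among the affine functions $g\ge\sigma$ on $[l,u]$, the area $\int_l^u(g-\sigma)$ is minimised by $C_u$ in case 1 and by $T_\mu$ in case 2. In case 3 it is minimised by $T_{s^*}$, where $s^*$ is the least point of $[l,u]$ whose tangent is valid.*

*Proof.* The area is $(u-l)g(\mu)-\int_l^u\sigma$, so we must minimise $g(\mu)$. Suppose that a valid line meets $\sigma$ at points $a\le\mu\le b$ of $[l,u]$. Every valid line is at least as high at $a$ and $b$, hence at $\mu$, so this line is optimal. Cases 1 and 2 follow with $(a,b)=(l,u)$ and $(a,b)=(\mu,\mu)$.

In case 3 we have $T_\mu(l)<\sigma(l)<T_u(l)$, so $T_{s^*}(l)=\sigma(l)$ for some $s^*\in(\mu,u)$. As in case 2 of Lemma 1, $s^*>0$ and this tangent is valid. Take $(a,b)=(l,s^*)$. No earlier tangent is valid: those at points of $[l,0]$ fail by strict convexity, and $T_s(l)$ is strictly increasing for $s\ge0$ by strict concavity. □

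## 4 VERIFICATION ALGORITHM

The algorithm maintains a collection of open branches, each with a set $\mathcal T$ of classes still to be excluded. It starts with the branch that has no splits, where $\mathcal T$ holds all classes other than $c$. It returns "safe" once no open branch remains, and "timeout" if its time runs out first. An open branch $S$ is processed in four steps.

**Symbolic interval propagation.** ESIP is run for $S$. A split does not affect $q_k$ or $E_k$ in its own layer or in earlier layers, so reusing these values from the parent branch gives the same result.

**Satisfiability check.** For $t\in\mathcal T$, let

$$M_t(x)=q_t(x)-q_c(x)+\sum_j\max(E_{tj}-E_{cj},0)=\max_{\theta\in[0,1]^N}\big(\hat z_t(x,\theta)-\hat z_c(x,\theta)\big). \tag{6}$$

The problem $\mathrm{LP}(S,t)$ asks for an $x\in B$ such that

- $M_t(x)\ge0$;
- $L_h(x)\le p$ for each split $z_h\le p$ in $S$;
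- $U_h(x)\ge p$ for each split $z_h\ge p$ in $S$.

All these functions are those computed for $S$. If the problem is infeasible, $t$ is removed from $\mathcal T$. If $\mathcal T$ becomes empty, the branch is closed.

**Local search.** The network is evaluated at each point returned by the solver, and at boundedly many further points of $B$ found by gradient descent. If one of them is a counter-example, the algorithm returns it with the answer "unsafe".

**Branch and bound.** Otherwise a node $h$ and a value $p$ are selected. The branch is replaced by $S\cup\{z_h\le p\}$ and $S\cup\{z_h\ge p\}$, both of which inherit $\mathcal T$. A ReLU node is split at $p=0$, and at most once along a branch. If no node is available, the algorithm stops without a verdict. In [6] the node is selected by an impact score; we allow any rule.

**Soundness and completeness.** Both theorems rest on the following lemma.

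**Lemma 3.** *For every branch $S$ and every $x\in B$ there is a $\theta\in[0,1]^N$ with the following property: if at least one of $z(x)$ and $\hat z(x,\theta)$ respects $S$, then $z(x)=\hat z(x,\theta)$.*

*Proof.* Choose $\theta_1,\dots,\theta_N$ in order, noting that $\hat z_h$ is determined by the earlier choices. If $\hat z_h\notin S_h$, put $\theta_h=0$. If $\hat z_h\in S_h$, then $\hat z_h\in I_h$ by (5), so by (2) we can choose $\theta_h\in[0,1]$ with

$$r_h(\hat z_h)+\epsilon_h\theta_h=\sigma_h(\hat z_h).$$

Now suppose that one of the runs respects $S$, and assume inductively that $z_h=\hat z_h$ for all $h<k$. Each of these common values lies in its interval $S_h$. Hence the right-hand sides of (1) and (4) agree term by term, and $z_k=\hat z_k$. □

For soundness we apply the lemma when the true run respects the splits.

**Theorem 1.** *Let every activation function be ReLU or S-shaped. If the algorithm returns "safe", then the network is safe.*

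*Proof.* The relaxations are valid by Section 3. Suppose that $x\in B$ and $z_t(x)\ge z_c(x)$ for some $t\ne c$. On any branch $S$ that $z(x)$ respects, Lemma 3 gives $z(x)=\hat z(x,\theta)$ for some $\theta$. By (5) and (6), $x$ solves $\mathrm{LP}(S,t)$, so $t$ is not removed on that branch.

The run $z(x)$ respects the initial branch, and whenever it respects a branch that is split, it respects one of the two children. So there is always an open branch with $t\in\mathcal T$, and "safe" is never returned. □

For completeness we apply the lemma when the relaxed run respects the splits.

**Theorem 2.** *Let every activation function be ReLU. With a sufficiently large finite timeout, the algorithm returns "safe" if the network is safe, and "unsafe" with a counter-example otherwise. It processes at most $2^{N+1}-1$ branches.*

*Proof.* Consider a branch $S$ on which every $\epsilon_h$ vanishes. Then every $E_k$ vanishes by (3), so $L_k(x)=U_k(x)=\hat z_k(x,\theta)$ for all $\theta$. If $x$ solves $\mathrm{LP}(S,t)$, the constraints therefore say that $\hat z(x,\theta)$ respects $S$ and that $\hat z_t\ge\hat z_c$, for every $\theta$. By Lemma 3, $x$ is a counter-example. Hence this branch is either closed or yields "unsafe", and it does not reach the branching step.

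If a ReLU node $h$ has been split, then $I_h$ lies on one side of $0$, so $\epsilon_h=0$. Thus the previous paragraph applies at the latest when all $N$ nodes have been split. The algorithm never runs out of nodes, and its binary search tree has depth at most $N$. Each branch takes finite time, so a verdict is reached in finite time. The verdict "safe" is correct by Theorem 1, and "unsafe" is returned only with a checked counter-example. □

## 5 EXAMPLES AND COMPARISON

Section 4 settles several details that are misprinted or left implicit in [6]. We record them here, with examples showing that the two substantial choices are necessary. These remarks concern the printed description and make no claim about the software.

**The output test.** In [6, Lemma 1] the sum in (6) is taken over the negative differences. The proof of Theorem 1 in [6] uses the notation for an upper bound, which calls for the positive ones. To see that the latter are needed, let $B=[-1,1]$, $z_t=\mathrm{ReLU}(x)$ and $z_c=3/4$. The printed expression is $x/2-3/4$, which is negative on $B$, although $x=1$ is a counter-example.

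**The split constraints.** The text of [6] does not say whether earlier split constraints are updated when ESIP is rerun. This is irrelevant to soundness. A run that respects a branch also respects its ancestors, so the point $x$ in the proof of Theorem 1 satisfies their constraints too. Keeping old constraints alongside the updated ones is therefore harmless.

Completeness, however, needs the update. Consider the safe network

$$z_1=x,\qquad z_2=\mathrm{ReLU}(z_1)-\tfrac14,\qquad z_t=\mathrm{ReLU}(z_2),\qquad z_c=2\,\mathrm{ReLU}(z_2)+\tfrac1{16}$$

on $B=[-1,1]$. Table 1 follows one path of the search. Since $E_c=2E_t\ge0$, the impact score of node $h$ in [6, Definition 5] equals $E_{th}$. So node 2 is split first and node 1 second.

Table 1: ESIP along one path of the search.

| Splits | $E_t$ | $U_2(x)$ | $M_t(x)$ |
|---|---|---|---|
| none | $(1/4,\ 3/8)$ | $x/2+1/4$ | $1/16-x/4$ |
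| $z_2\ge0$ | $(1/2,\ 0)$ | $x/2+1/4$ | $3/16-x/2$ |
| $z_2\ge0,\ z_1\ge0$ | $(0,\ 0)$ | $x-1/4$ | $3/16-x$ |

If the first split is kept only in its original form $x/2+1/4\ge0$, then $x=0$ solves all three LPs. The fully split branch is never closed, and "safe" is never returned. The updated constraint $x\ge1/4$ contradicts $M_t(x)\ge0$ and closes the branch. This also shows that exact bounds alone do not imply completeness: point 4 of the introduction needs a proof.

**Smaller points.** When tightening the concrete bounds, the text of [6] interchanges the lower and upper branches. We intersect with $S_h$, which agrees with its LP constraints. Its local search tests a strict inequality, whereas its definition of robustness counts ties as counter-examples. We follow the definition. The strict test would affect only the "unsafe" clause of Theorem 2, which is not part of the theorem in [6].

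**Comparison of the proofs.** Table 2 lists the steps of the argument in [6] and what replaces them.

Table 2: The steps of the two arguments.

| Step | In [6] | Here |
|---|---|---|
| Valid S-shaped relaxations | Lemmas 2, 3 and 6, using the least valid tangent point | Lemma 1 |
| ESIP encloses the network | asserted | Lemma 3 |
| Output test | Lemma 1, without proof | Lemma 3 |
| Enclosure after splitting | by analogy with the unsplit case | Lemma 3 |
| Exactness on a fully split branch | sketched | Lemma 3 |
| LP solutions belong to that branch | not addressed | Lemma 3 |

Our validity proof uses neither the optimal tangent point nor the monotonicity of the iteration that approximates it. Unlike the treatments of related algorithms in [11, 12], our argument needs neither duality nor a previously established theorem on bound propagation.

## 6 CONCLUSIONS

The soundness and completeness of VERINET are the two directions of Lemma 3. A true run that respects the splits is a relaxed run, so no counter-example is lost. When all errors vanish, a relaxed run that respects the splits is a true run, so no LP solution is spurious. The lemma uses only Definition 2, and therefore applies unchanged to any other activation function supplied with valid relaxations.
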